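# MS-ROOT: Optimal Two-Point Sample Complexity for Small Gradients, and a Dini Criterion for the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how many samples are needed to bring the mean squared gradient of a smooth convex function below $\varepsilon^2$. The count is worst-case over dimension, and each sample is queried at two points chosen before it is drawn. The noise has size $\sigma_*$ at the minimizer and a general mean-square modulus of continuity $\omega$. For smoothness $L$, initial distance $R$ and $\varepsilon\le cLR$, the answer is
$$\sqrt{\frac{LR}{\varepsilon}}+\frac1{\varepsilon^2}\Big(\sigma_*+\int_{\varepsilon/L}^{R}\frac{\omega(r)}r\,dr\Big)^2 .$$
The rate $\varepsilon^{-2}$ is therefore attainable exactly when $\omega$ satisfies the Dini condition. We also give the tight formula under strong convexity, for condition numbers above a universal constant. The upper bound comes from a single-pass, $O(d)$-memory method that knows the problem parameters, and its pre-factor on $\sigma_*^2/\varepsilon^2$ can be taken arbitrarily close to one. The lower bound covers randomized algorithms. It uses high-dimensional instances whose unbiased oracles need not be gradients of sample losses.

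## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be convex and smooth, and suppose it is accessible only through a random vector field $g$ with $\mathbb E\,g(\theta;\xi)=\nabla F(\theta)$. The main example is $F=\mathbb Ef(\cdot\,;\xi)$ with $g=\nabla f$. From a stream of i.i.d. samples $\xi_1,\dots,\xi_n$, we want a point $\widehat\theta$ with
$$\mathbb E\|\nabla F(\widehat\theta)\|^2\le\varepsilon^2. \tag{1}$$
If $\sigma_*^2$ is the noise variance at the minimizer, the statistical benchmark is $n=\sigma_*^2/\varepsilon^2$. Two lines of research reach different conclusions about this benchmark.

1. When only a uniform variance bound $\sigma^2$ is available, recursive regularization [AZ18, FSS+19] has a noise cost of $\sigma^2/\varepsilon^2$ times the cube of a logarithm. At least one logarithm is necessary [FSS+19].
2. Li, Mou, Wainwright and Jordan [LMWJ20] assume strong convexity and mean-square Lipschitz noise. Their ROOT-SGD evaluates each sample at two points and has no logarithm in its leading term. Under further regularity its pre-factor is one. They leave the non-strongly convex case and acceleration open.

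**An open question.** Li et al. observe that these results are not comparable, because the first makes no assumption on the modulus of continuity of the noise. Is the logarithm removed by curvature or by continuity of the noise? If by continuity, how much is needed, and what is the price when there is less?

We answer these questions for two-point oracles, in the worst case over dimension and for sufficiently small $\varepsilon$.

1. We construct a multi-scale method, MS-ROOT, for every strong convexity parameter $\mu\ge0$. It pays for rough noise through the *Dini integral* $\int\omega(r)\,dr/r$. It is accelerated, and its pre-factor on $\sigma_*^2/\varepsilon^2$ is arbitrarily close to one (Theorem 1).
2. We show that every term in this bound is necessary over the class of unbiased oracles, provided $LR/\varepsilon$ and $L/\mu$ exceed a universal constant (Theorem 2). The main step is a convex function with a hidden obstacle at each length scale, arranged so that one query makes bounded total progress on all of them.
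3. For $\mu=0$, it follows that the complexity is $O(\varepsilon^{-2})$ if and only if $\int_0^R\omega(r)\,dr/r<\infty$ (Corollary 3). Neither strong convexity nor Lipschitz noise is needed for this rate.

Section 2 constructs the algorithm, §3 states the results, and §4 lists open directions. Related work and all proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $t_+=\max(t,0)$ and $\mathrm{clip}(t)=\min(t_+,1)$. The constants $c,C>0$ are universal and may change between lines, while $C_\delta$ depends only on $\delta$. The symbol $\asymp$ denotes equality up to universal constants. We set $\varepsilon/0=\infty$.

## 2 Constructing the MS-ROOT algorithm

The method takes the parameters $\mu,L,R,\sigma_*,\omega$ of Assumptions 1–3 below as inputs.

### 2.1 Motivation and gradient estimator

As in ROOT-SGD, we keep a vector $v_j$ that tracks $\nabla F(\theta_j)$, with tracking error $z_j=v_j-\nabla F(\theta_j)$. The estimator
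$$g(x;\xi)-g(\theta_j;\xi)+v_j$$
is conditionally unbiased for $\nabla F(x)+z_j$, and its standard deviation is at most $\omega(\|x-\theta_j\|)$. Work at length scale $\rho$ therefore sees noise of size $\omega(\rho)$, however large $\sigma_*$ is.

We take one proximal step at each dyadic scale $\rho_j$. The errors of these steps add *in squares* (Lemma 1). Spending $n_j$ samples at scale $\rho_j$ then leaves a squared residual of order $\sum_j\omega(\rho_j)^2/n_j$. The best allocation is $n_j\propto\omega(\rho_j)$, which gives $(\sum_j\omega(\rho_j))^2/n$. This is the origin of the Dini integral.

### 2.2 Multi-scale structure and burn-in period

Each proximal step is computed by a standard restarted accelerated method.

**Algorithm 1 (Solve).** The inputs are a starting point, a tolerance $\alpha\in(0,1]$ and constants $\mu',L',\ell'$. Put $T=\lceil8\sqrt{L'/\mu'}\rceil$, $\beta_k=k/(4L')$ and $A_k=k(k+1)/(8L')$.

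In epoch $i=1,\dots,\lceil\log_2(1/\alpha)\rceil$, let $x_0=u_0$ be the current point. For $k=1,\dots,T$ set
$$y_k=\frac{A_{k-1}x_{k-1}+\beta_ku_{k-1}}{A_k},\qquad u_k=u_{k-1}-\beta_k\widehat g_k,\qquad x_k=\frac{A_{k-1}x_{k-1}+\beta_ku_k}{A_k}.$$
Here $\widehat g_k$ averages $1+\lfloor2^iT^3\ell'^2/L'^2\rfloor$ fresh gradient estimates at $y_k$. The epoch ends at $x_T$.

For the outer method, fix $\delta\in(0,1/4]$ and put
$$\bar R=\min\Big(R,\frac{\varepsilon}{\delta\mu}\Big),\qquad \lambda=\frac{\delta\varepsilon}{\bar R},\qquad \eta=\frac{\delta^2\varepsilon}{2500},\qquad J=\Big\lceil\log_2\frac{2L\bar R}{\eta}\Big\rceil,$$
$$\rho_j=2^{-j}\bar R,\qquad \gamma_j=\frac{\rho_j}{\eta},\qquad W=\sum_{j=1}^J\omega(\rho_j),\qquad \alpha_j=\frac12\Big(2^{-j}+\frac{\omega(\rho_j)}W\Big),$$
reading $0/0$ as $0$.

**Algorithm 2 (MS-ROOT).**

1. *Localization.* Start at the origin. For each $\rho\in\{R,R/2,\dots\}$ exceeding $\bar R$, run Solve on $F$ with $\alpha=1/8$, $\mu'=\mu$, $L'=L$ and $\ell'^2=2(\sigma_*^2+\omega(\rho)^2)/\rho^2$. Call the result $\theta_0$. This step is empty if $\mu=0$.
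2. *Burn-in.* Let $v_0$ average $g(\theta_0;\xi)$ over $n_0=1+\big\lfloor(\sigma_*+2\omega(\bar R))^2/((1-2\delta)\varepsilon)^2\big\rfloor$ samples.
3. *Descent through scales.* For $j=1,\dots,J$:
   - Obtain $\theta_j$ by running Solve from $\theta_{j-1}$ with $\alpha=\alpha_j$, $\mu'=1/\gamma_j$, $L'=2L+1/\gamma_j$ and $\ell'^2=2\omega(\rho_j)^2/\rho_j^2$, using the gradient estimates
   $$g(x;\xi)-g(\theta_{j-1};\xi)+v_{j-1}+\lambda(x-\theta_0)+(x-\theta_{j-1})/\gamma_j.$$
   - Let $v_j-v_{j-1}$ average $g(\theta_j;\xi)-g(\theta_{j-1};\xi)$ over $1+\lfloor\omega(\rho_j)^2/(\eta^2\alpha_j)\rfloor$ fresh samples.
4. Output $\widehat\theta=\theta_J$.

Each sample is evaluated at no more than two points and then discarded. The method stores a constant number of vectors.

## 3 Main results

### 3.1 Nonasymptotic upper bound

**Assumption 1 (Convexity and smoothness).** The function $F$ is $\mu$-strongly convex for some $\mu\ge0$, has an $L$-Lipschitz gradient, and has a minimizer $\theta^*$ with $\|\theta^*\|\le R$.

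**Assumption 2 (Variance at optimality).** The noise $\zeta(\theta;\xi)=g(\theta;\xi)-\nabla F(\theta)$ has mean zero for every $\theta$, and $\|\zeta(\theta^*;\xi)\|_{L^2}\le\sigma_*$.

**Assumption 3 (Modulus of the noise).** For all $\theta,\theta'$,
$$\|\zeta(\theta;\xi)-\zeta(\theta';\xi)\|_{L^2}\le\omega(\|\theta-\theta'\|),$$
where $\omega(0)=0$, $\omega$ is nondecreasing, and $\omega(r)/r$ is nonincreasing on $(0,\infty)$.

Every concave modulus qualifies. The choice $\omega(r)=\ell r$ is the noise assumption of [LMWJ20]. Taking $\omega$ constant on $(0,\infty)$ corresponds to bounded variance with no continuity.

Put $R_\varepsilon=\min(R,\varepsilon/\mu)$ and define
$$D=\int_{\varepsilon/L}^{R_\varepsilon}\frac{\omega(r)}r\,dr,\qquad 
\mathcal H=\frac{D^2}{\varepsilon^2}+\sqrt{\frac{LR_\varepsilon}{\varepsilon}}+\int_{R_\varepsilon}^R\Big(\sqrt{\frac L\mu}+\frac{\omega(r)^2}{\mu^2r^2}\Big)\frac{dr}r .$$
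The last integral is zero when $\mu R\le\varepsilon$, in particular when $\mu=0$.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 hold and $LR_\varepsilon\ge2\varepsilon$. For every $\delta\in(0,1/4]$, MS-ROOT achieves (1) with at most*
$$(1+C\delta)\frac{\sigma_*^2}{\varepsilon^2}+C_\delta\,\mathcal H$$
*samples.*

See Appendix B for the proof.

### 3.2 Matching lower bound

A *$K$-point algorithm* with $n$ samples works in $n$ rounds and may be randomized. In round $t$ it chooses $K$ points from the past observations, and then receives $g(\cdot\,;\xi_t)$ at those points. Memory and computation are unrestricted. This is the model of [ACD+23]. Both ROOT-SGD and MS-ROOT have $K=2$.

**Theorem 2 (Lower bound).** *There are universal constants $c,C_0>0$ with the following property. Let $LR_\varepsilon\ge C_0\varepsilon$. Suppose that in every dimension some $K$-point algorithm with $n$ samples achieves (1) for all $(F,g)$ satisfying Assumptions 1–3. Then*
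$$n\ge\max\Big\{\Big(1-\frac{\pi^2\varepsilon^2}{L^2R^2}\Big)\frac{\sigma_*^2}{\varepsilon^2},\ \frac{c\,\mathcal H}K\Big\}.$$

See Appendix C for the proof. Let $n^*(\varepsilon)$ be the smallest such $n$ for $K=2$. Whenever $LR_\varepsilon\ge C_0\varepsilon$, the two theorems give
$$n^*(\varepsilon)\asymp\frac{\sigma_*^2}{\varepsilon^2}+\mathcal H. \tag{2}$$
We record some consequences in this range.

(i) For $\mu=0$, the complexity is of order $\sqrt{LR/\varepsilon}$ plus the following noise cost.

| $\omega(r)$ for $0<r\le R$ | Noise cost |
|---|---|
| $\ell r^\alpha$, $0<\alpha\le1$ | $(\sigma_*+\ell R^\alpha)^2/\varepsilon^2$, with constants depending on $\alpha$ |
| $\min(\sigma,\ell r)$, with $\sigma_*=\sigma$ | $(\sigma^2/\varepsilon^2)\log^2\big(e+\min(\ell R/\sigma,\ LR/\varepsilon)\big)$ |
| $\sigma/\log(eR/r)$ | $(\sigma_*+\sigma\log\log(LR/\varepsilon))^2/\varepsilon^2$ |
| $\sigma$ | $(\sigma_*+\sigma\log(LR/\varepsilon))^2/\varepsilon^2$ |

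(ii) For $\omega(r)=\ell r$ and $\mu R\ge\varepsilon$, the regime studied by Li et al.,
$$n^*(\varepsilon)\asymp\frac{\sigma_*^2}{\varepsilon^2}+\Big(\sqrt{\frac L\mu}+\frac{\ell^2}{\mu^2}\Big)\log\frac{e\mu R}{\varepsilon}.$$
The term $L/\mu$ in their sample-size requirement can be accelerated, whereas $\ell^2/\mu^2$ cannot.

(iii) Theorem 1 applies in particular to $g=\nabla f$. Theorem 2 concerns the class of all unbiased fields $g$, and we do not claim it for the subclass of gradient fields.

### 3.3 Asymptotic results

**Corollary 3 (Dini criterion).** *Fix $\mu,L,R,\sigma_*,\omega$ and let $\varepsilon\to0$.*

*(a) If $\mu=0$, then $n^*(\varepsilon)=O(\varepsilon^{-2})$ if and only if $\int_0^R\omega(r)\,dr/r<\infty$.*

*(b) If $0<\mu\le L/C_0$, then the lower and upper limits of $\varepsilon^2n^*(\varepsilon)$ are both of order $\sigma_*^2+\omega(0+)^2\log^2(L/\mu)$. If also $\omega(0+)=0$, then $\varepsilon^2n^*(\varepsilon)\to\sigma_*^2$.*

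See Appendix D for the proof. Under strong convexity, the unit pre-factor in gradient norm thus holds for any modulus that vanishes at zero. It needs no Hessian continuity and no fourth moments. We do not recover the finer remainder term or the central limit theorem of [LMWJ20].

## 4 Future directions

Formula (2) settles the dimension-free two-point complexity, and it raises three further questions. First, does the Dini lower bound persist when $g$ must be a gradient field, or when the second query may depend on the first response to the same sample? Second, what replaces (2) in a fixed dimension? Third, can an algorithm attain (2) without knowing $\omega$?

# Appendices

## A Comparison to related works

**Guarantees in gradient norm.** Foster et al. [FSS+19], building on [AZ18], treat one-point oracles with variance at most $\sigma^2$. They place the noise cost for the expected gradient norm between $\sigma^2\varepsilon^{-2}\log(LR/\varepsilon)$ and $\sigma^2\varepsilon^{-2}\log^3(LR/\varepsilon)$. Bounded variance is the roughest member of our family, where (2) gives the exponent two. Lan, Ouyang and Zhang [LOZ23] obtain the deterministic term without a logarithm by accumulated regularization. The analogous residual criterion for stochastic variational inequalities is studied in [JLZ26].

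**State-dependent noise.** Our starting point is [LMWJ20], which supplies the tracking-error viewpoint and the separation of $\sigma_*$ from the regularity of the noise. Acceleration under state-dependent noise is studied in [IJLL23], and instance-dependent guarantees under strong convexity in [JP26]. Our subject is the worst-case complexity as a function of the whole modulus $\omega$, including $\mu=0$.

**Sources of the techniques.** The control variate and its recursive update come from SVRG [JZ13] and SARAH [NLST17]. Algorithm 1 is a variant of [Lan12, GL13]. Lemma 1 is a perturbed form of the classical monotonicity of proximal residuals [Gül91].

For the lower bounds, random rotations come from [WS16, CDHS20], and hiding coordinates by Bernoulli noise comes from [ACD+23]. The noiseless chains in §C.3 are variants of classical ones [Nes18]. Each block in §C.2 is a capped relative of the maximum-of-coordinates function of [NY83]. The new ingredients there are the convex coupling of the blocks and the control of the noise modulus across scales.

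## B Proof of Theorem 1

Assumption 3 implies
$$\omega(r)^2\le\omega(\rho)^2(1+r^2/\rho^2)\qquad\text{for all } r\ge0,\ \rho>0. \tag{3}$$
We use two lemmas, proved in §B.1 and §B.2.

**Lemma 1 (Proximal errors add in squares).** *Let $\phi$ be convex and differentiable. Let $x^+$ minimize $\phi+\|\cdot-y\|^2/(2\gamma)$. Then for every $x$,*
$$\|\nabla\phi(x^+)\|^2\le\|\nabla\phi(x)\|^2+\|y-x\|^2/\gamma^2 .$$

**Lemma 2 (Inner solver).** *Let $\phi$ be $\mu'$-strongly convex and $L'$-smooth, with minimizer $x^\circ$. Fix $\rho>0$ and a starting point $a$, and put $\Delta^2=\rho^2+\|a-x^\circ\|^2$. Suppose the gradient estimates at $x$ are unbiased, with variance at most $\ell'^2(\Delta^2+\|x-x^\circ\|^2)$. Then Solve returns $\widehat x$ with $\mathbb E\|\widehat x-x^\circ\|^2\le\alpha\Delta^2$, using at most*
$$C\Big(\sqrt{L'/\mu'}\,\log\frac2\alpha+\frac{\ell'^2}{\mu'^2\alpha}\Big)$$
*estimates.*

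**Step 1: Localization and burn-in.** Suppose the current point is within $\rho$ of $\theta^*$ in $L^2$. By (3),
$$\mathbb E\|\zeta(x;\xi)\|^2\le2\sigma_*^2+2\omega(\rho)^2(1+\|x-\theta^*\|^2/\rho^2).$$
Lemma 2 with $\alpha=1/8$ therefore brings the $L^2$ distance down to $\rho/2$. Hence $\|\theta_0-\theta^*\|_{L^2}\le\bar R$.

The call at radius $\rho$ costs $C\big(\sqrt{L/\mu}+(\sigma_*^2+\omega(\rho)^2)/(\mu\rho)^2\big)$, and it is made only when $\rho>\varepsilon/(\delta\mu)$. The terms containing $\sigma_*$ form a geometric series. Each of the others is bounded by a constant times the integral over $[\rho/2,\rho]$ in the definition of $\mathcal H$. The total is at most $C\delta^2\sigma_*^2/\varepsilon^2+C\mathcal H$.

By (3) and the choice of $n_0$,
$$\|z_0\|_{L^2}\le(\sigma_*+2\omega(\bar R))/\sqrt{n_0}\le(1-2\delta)\varepsilon .$$

**Step 2: A regularized target.** Define
$$G(x)=F(x)+\langle z_0,x\rangle+\tfrac\lambda2\|x-\theta_0\|^2 .$$
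It is $2L$-smooth because $\lambda\le L$. For every $x$,
$$\nabla F(x)+\lambda(x-\theta^*)=\nabla G(x)-z_0+\lambda(\theta_0-\theta^*).$$
The two terms on the left have a nonnegative inner product, so
$$\max\{\|\nabla F(x)\|,\ \lambda\|x-\theta^*\|\}\le\|\nabla G(x)\|+\|z_0\|+\lambda\|\theta_0-\theta^*\|. \tag{4}$$
At the minimizer $x^\circ$ of $G$, this gives $\|x^\circ-\theta_0\|_{L^2}\le3\bar R/\delta$. At $\theta_J$, it shows that (1) follows from $\|\nabla G(\theta_J)\|_{L^2}\le\delta\varepsilon$.

**Step 3: Descent through scales.** Let $w_j=z_j-z_0$. Stage $j$ applies Solve to
$$G(x)+\langle w_{j-1},x\rangle+\|x-\theta_{j-1}\|^2/(2\gamma_j).$$
Let $x_j$ be the exact minimizer of this function, and put
$$p_j=\nabla G(x_j)+w_{j-1}=(\theta_{j-1}-x_j)/\gamma_j,\qquad P_j=\eta^2+\mathbb E\|p_j\|^2 .$$
By (3), Lemma 2 applies conditionally with $\rho=\rho_j=\gamma_j\eta$. It gives
$$\mathbb E\|\theta_j-x_j\|^2\le\alpha_j\gamma_j^2P_j,\qquad\text{and hence}\qquad\mathbb E\|\theta_j-\theta_{j-1}\|^2\le4\gamma_j^2P_j .$$
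The increment $w_j-w_{j-1}$ has mean zero given everything that precedes its batch. By (3) and the batch size,
$$\mathbb E\|w_j-w_{j-1}\|^2\le\alpha_j\eta^2(1+4P_j/\eta^2)\le5\alpha_jP_j .$$
Apply Lemma 1 to $G+\langle w_j,\cdot\rangle$ with $x=x_j$ and $y=\theta_j$:
$$\|p_{j+1}\|^2\le\|p_j+w_j-w_{j-1}\|^2+4\|\theta_j-x_j\|^2/\gamma_j^2 .$$
Taking expectations gives $P_{j+1}\le(1+9\alpha_j)P_j$. Lemma 1 with $x=x^\circ$ and $y=\theta_0$ gives $P_1\le37\eta^2/\delta^2$. Since $\sum_j\alpha_j\le1$, every $P_j$ is at most $P=37e^9\eta^2/\delta^2$.

The increments of $w_j$ are orthogonal, and $2L\gamma_J\le1$. Therefore
$$\|\nabla G(\theta_J)\|_{L^2}\le\|p_J\|_{L^2}+\|w_{J-1}\|_{L^2}+2L\|\theta_J-x_J\|_{L^2}\le(2+\sqrt5)\sqrt P\le\delta\varepsilon .$$

**Step 4: Sample count.** We have $L\gamma_j\ge1/4$ and $\alpha_j\ge\max\{2^{-j-1},\omega(\rho_j)/(2W)\}$. Stage $j$ therefore costs at most $C(j\sqrt{L\gamma_j}+\omega(\rho_j)W/\eta^2)$. Summing over $j$ gives $C(\sqrt{L\bar R/\eta}+W^2/\eta^2)$.

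Since $\varepsilon/L\le R_\varepsilon/2$ and $\omega(r)/r$ is nonincreasing, $\omega(R_\varepsilon)\le2D$. Also $R_\varepsilon\le\bar R\le R_\varepsilon/\delta$. Thus $\omega(\bar R)\le2D/\delta$, and
$$W\le2\int_{\eta/(4L)}^{\bar R}\frac{\omega(r)}r\,dr\le2D+2\omega(R_\varepsilon)\Big(\log\frac{4\varepsilon}\eta+\frac1\delta\Big)\le C_\delta D .$$
Finally, $n_0\le1+(1+C\delta)\sigma_*^2/\varepsilon^2+C_\delta D^2/\varepsilon^2$. Adding the costs of the three phases proves the theorem. ∎

### B.1 Proof of Lemma 1

Let $p=\nabla\phi(x^+)$ and $q=\nabla\phi(x)$, so that $x^+=y-\gamma p$. Monotonicity of the gradient gives $\gamma\langle p-q,p\rangle\le\langle p-q,y-x\rangle$. Hence
$$\|p\|^2-\|q\|^2=2\langle p-q,p\rangle-\|p-q\|^2\le\tfrac2\gamma\langle p-q,y-x\rangle-\|p-q\|^2\le\|y-x\|^2/\gamma^2 .\qquad∎$$

### B.2 Proof of Lemma 2

Fix an epoch $i$. Write $e_k=\widehat g_k-\nabla\phi(y_k)$ and $s_k=u_k-u_{k-1}=-\beta_k\widehat g_k$. We have $x_k-y_k=\beta_ks_k/A_k$ and $L'\beta_k^2\le A_k/2$. Smoothness and Young's inequality give
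$$A_k\phi(x_k)\le A_k\phi(y_k)+\beta_k\langle\nabla\phi(y_k),s_k\rangle+\tfrac14\|s_k\|^2\le A_k\phi(y_k)-\tfrac12\|s_k\|^2+\beta_k^2\|e_k\|^2 .$$
Convexity gives
$$A_k\phi(y_k)\le A_{k-1}\phi(x_{k-1})+\beta_k\phi(x^\circ)+\beta_k\langle\nabla\phi(y_k),u_{k-1}-x^\circ\rangle .$$
Put $V_k=\mathbb E\big[A_k(\phi(x_k)-\phi(x^\circ))+\tfrac12\|u_k-x^\circ\|^2\big]$. Adding the two displays and expanding $\|u_k-x^\circ\|^2$ yields
$$V_k\le V_{k-1}+\beta_k^2\,\mathbb E\|e_k\|^2 .$$

Let $V=\max_kV_k$, which is finite by induction. Each $y_k$ is a deterministic convex combination of $u_0,\dots,u_{k-1}$, so $\mathbb E\|y_k-x^\circ\|^2\le2V$. The batch size and the bound $\sum_k\beta_k^2\le T^3/(16L'^2)$ give $V\le V_0+2^{-i-4}(\Delta^2+2V)$. Thus $V\le2V_0+2^{-i-3}\Delta^2$.

Since $\mu'A_T\ge8$, strong convexity gives
$$\mathbb E\|x_T-x^\circ\|^2\le V/4\le\tfrac14\mathbb E\|x_0-x^\circ\|^2+2^{-i-5}\Delta^2 .$$
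By induction, the mean squared error after epoch $i$ is at most $2^{-i}\Delta^2$. That epoch costs at most $T+C2^i\ell'^2/\mu'^2$ estimates, and summing over epochs completes the proof. ∎

## C Proof of Theorem 2

Throughout, $n$ is as in the theorem and $C_0$ is sufficiently large. The hypothesis $LR_\varepsilon\ge C_0\varepsilon$ implies $L\ge C_0\mu$.

For the statistical term, take $d=1$ and $g(\theta;\xi)=L(\theta-\theta^*)+\sigma_*\xi$, with $\xi$ standard normal. A round reveals only $L\theta^*-\sigma_*\xi$. The squared-cosine prior for $L\theta^*$ on $[-LR,LR]$ has Fisher information $\pi^2/(LR)^2$. The van Trees inequality [GL95] bounds the Bayes risk below by the reciprocal of the sum of the sample and prior informations. For $\sigma_*>0$ this reads $\varepsilon^2\ge(n/\sigma_*^2+\pi^2/(LR)^2)^{-1}$, which is the first bound.

The other terms use a common reduction. Fix $a>0$ and $R'\in(0,R]$. With a universal constant $C_1$ chosen in §C.1, put
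$$\bar\mu=\mu R'/a,\qquad\bar\omega(r)=\omega(R'r)/(C_1a).$$
A *template* consists of a convex, $\Lambda$-smooth function $F_0\ge0$ on $\mathbb R^N$ and a mean-zero field $\zeta_0$ such that:

- **(T1)** $F_0(0)\le\Lambda/2$ and $3\varepsilon/a\le\Lambda\le LR'/(2C_1a)$.
- **(T2)** $F_1=F_0+\frac{\bar\mu}2\|\cdot\|^2$ has a minimizer $x^\circ$ with $\|x^\circ\|\le1$ and $\zeta_0(x^\circ;\xi)=0$.
- **(T3)** $\|\zeta_0(x;\xi)-\zeta_0(x';\xi)\|_{L^2}\le7\bar\omega(\|x-x'\|)$.

The response of the template to a query is $g_0=\nabla F_0+\zeta_0$. A coordinate is *exposed* if it was nonzero in a response from an earlier round.

A *$\vartheta$-respecting strategy* is a random sequence of $n$ rounds of $K$ queries, followed by an output $\widehat x$. Each $\xi_t$ must be independent of everything determined before it is drawn, including the queries of round $t$. In every query and in the output, unexposed coordinates must have magnitude at most $\vartheta$.

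**Lemma 3 (Reduction).** *Suppose that, for some template and some $\vartheta>0$, every $\vartheta$-respecting strategy has $\|\nabla F_1(\widehat x)\|\ge3\varepsilon/a$ with probability at least $3/4$. Then, for large $d$, no $K$-point algorithm with $n$ samples achieves (1) on the whole class.*

**Lemma 4 (Dini term).** *We have $Kn\ge cD^2/\varepsilon^2$.*

**Lemma 5 (Remaining terms).** *We have $n\ge c\sqrt{LR_\varepsilon/\varepsilon}$. If $\mu R\ge48\varepsilon$, then also*
$$n+1\ge c\sqrt{\frac L\mu}\log\frac{\mu R}{12\varepsilon}\qquad\text{and}\qquad n\ge c\int_{R_\varepsilon}^R\frac{\omega(r)^2}{\mu^2r^2}\frac{dr}r .$$

If $\varepsilon<\mu R<48\varepsilon$, the last integral in $\mathcal H$ is at most $C(\sqrt{L/\mu}+\omega(R_\varepsilon)^2/\varepsilon^2)$. Because $\omega(R_\varepsilon)\le2D$, this is bounded by a constant times the first two terms of $\mathcal H$. In all cases, Lemmas 4 and 5 therefore give $Kn\ge c\mathcal H$, which proves the theorem. ∎

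The constructions below use the cutoff $\chi(t)=\mathrm{clip}(2-2t)$, which equals $1$ for $t\le1/2$ and $0$ for $t\ge1$. They also use the following fact. If $F_0$ has a minimizer $x^\dagger$ in the unit ball, then
$$\|\nabla F_1(x)\|\ge\|\nabla F_0(x)+\bar\mu(x-x^\dagger)\|-\bar\mu\ge\|\nabla F_0(x)\|-\bar\mu . \tag{5}$$

### C.1 Proof of Lemma 3

**The embedded instance.** Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $U_1,\dots,U_N$, and write $x=U^\top\theta$. Define
$$\bar F(\theta)=\frac{\bar\mu}2\|\theta\|^2+\max_{0\le s\le1}\Big\{sF_0(x)+(1-s)\Lambda(\|\theta\|^2-5)-\frac\Lambda2s^2\Big\}.$$
This function is $\bar\mu$-strongly convex. The maximizer is $s(\theta)=\mathrm{clip}(F_0(x)/\Lambda-\|\theta\|^2+5)$.

Since $F_0\ge0$, condition (T1) gives $\|\nabla F_0(0)\|\le\Lambda$, and hence $F_0(x)\le\frac\Lambda2(\|x\|+1)^2$. So $s=1$ for $\|\theta\|\le2$, $s=0$ for $\|\theta\|\ge5$, and $s$ is $C$-Lipschitz. The gradient is
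$$\nabla\bar F(\theta)=s\,v+(1-s)(2\Lambda+\bar\mu)\theta,\qquad v=U\nabla F_0(x)+\bar\mu\theta .$$
It is $(\bar\mu+C\Lambda)$-Lipschitz and vanishes at $Ux^\circ$.

Take the noise to be $s(\theta)U\zeta_0(x;\xi)$, which vanishes at $Ux^\circ$. Where $s\ne0$ we have $\|\zeta_0\|_{L^2}\le7\bar\omega(6)$. The modulus of this noise is thus at most
$$7\bar\omega(r)+7\bar\omega(6)\min(1,Cr)\le C\bar\omega(r).$$
Choose $C_1$ larger than these constants. Then $F(\theta)=aR'\bar F(\theta/R')$, with the correspondingly scaled oracle, satisfies Assumptions 1–3. We continue in the unscaled variables.

Convexity gives $\langle v,\theta-Ux^\circ\rangle\ge0$. For $\|\theta\|\ge2$, it follows that $\langle v,\theta\rangle\ge-\frac12\|v\|\|\theta\|$. For two vectors at such an angle, the norm of the sum is at least half the sum of the norms. Also $\|v\|\ge\|U^\top v\|=\|\nabla F_1(x)\|$. Therefore, for every $\theta$,
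$$\|\nabla\bar F(\theta)\|\ge\tfrac12\big(s\|\nabla F_1(x)\|+4(1-s)\Lambda\big). \tag{6}$$

**Random rotation.** Draw $U$ uniformly. List the $M=Kn+1$ queries and output, and replace by $0$ those of norm at least $5$. Call the resulting points $\tilde\theta_t$, and put $x_t=U^\top\tilde\theta_t$. Define exposure through the responses $g_0(x_t;\cdot)$.

Consider a history containing the samples, the algorithm's randomness, the previous $x_t$, and the columns exposed in completed rounds. This history determines the next point. Let $E$ be the span of the previous $\tilde\theta_t$ and the exposed columns. An orthogonal map that fixes $E$ pointwise leaves the history unchanged when applied to $U$. The conditional law of $U$ is thus invariant under such maps.

Choose a unit vector $w_t\perp E$, as a function of the history, with $\tilde\theta_t\in E+\mathbb Rw_t$. Invariance gives $\mathbb E\langle w_t,U_k\rangle^2\le1/(d-M-N)$ for every $k$. Given $\iota>0$, we may therefore take $d$ so large that, with probability at least $3/4$, all these inner products have magnitude at most $\iota$.

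On that event, for small $\iota$, the Gram matrix of all the $w_t$ and $U_k$ has eigenvalues at least $1/4$. The point $\tilde\theta_t$ is a combination of $w_1,\dots,w_t$ and exposed columns, and its coefficient vector has norm at most $10$. Every unexposed coordinate of $x_t$ is then at most $10\iota\sqrt M$ in magnitude. Choose $\iota$ so that this is at most $\vartheta$.

Replacing $x_t$ by $0$ from the first violation onward produces a respecting strategy. It agrees with $(x_t)$ with probability at least $3/4$. By the hypothesis, (6) and (T1), the scaled output has gradient norm at least $3\varepsilon/2$ with probability at least $1/2$. Its mean squared gradient is therefore at least $9\varepsilon^2/8$ for some $U$. ∎

### C.2 Proof of Lemma 4

The template has one block of coordinates for each scale. A block of length $m_j$ attracts a unit mass of gradient. Spreading this mass costs at least $1/m_j$ in squared norm, while concentrating it switches off the finer blocks. As a result, the costs of the blocks add, but a single query explores only a bounded total length.

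Assume $\omega\not\equiv0$. Take $R'=R_\varepsilon$ and $a=60\varepsilon$, so that $\bar\mu\le1/60$ and $3\varepsilon/a=1/20$.

**Step 1: Scales and lengths.** Let $J$ be the largest integer with $\Lambda:=2^{23J}\le LR'/(2C_1a)$. For large $C_0$, we have $J\ge4$ and $2^{-40(J+1)}\le\varepsilon/(LR')$. For $4\le j\le J$, put
$$\rho_j=2^{-40j},\qquad S=\sum_{j=4}^J\bar\omega(\rho_j),\qquad m_j=\Big\lceil\frac{2S}{\bar\omega(\rho_j)}\Big\rceil,\qquad\nu_j=\frac S{m_j}.$$
Monotonicity and $\bar\omega(1)\le2^{160}\bar\omega(\rho_4)$ give $S\ge cD/\varepsilon$.

The integers $m_j\ge2$ are nondecreasing, and $1/3\le\sum_j1/m_j\le1/2$. Keep only the set $\mathcal J$ of indices with $m_j\le2^j$. This discards at most $1/8$ of the sum. From now on all block indices range over $\mathcal J$, and
$$\frac15\le\sum_j\frac1{m_j}\le\frac12,\qquad2^{-j}S\le\nu_j\le\bar\omega(\rho_j). \tag{7}$$

**Step 2: The objective.** Block $j$ is the grid $X_j=2^{-j}\mathbb Z\cap(0,m_j]$. A vector is a family of functions $x_j:X_j\to\mathbb R$, with inner product
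$$\langle x,p\rangle=\sum_j2^{-j}\sum_{u\in X_j}x_j(u)p_j(u).$$
Rescaling coordinates identifies this space with a Euclidean $\mathbb R^N$. Put
$$h_j=2^{-20j},\qquad\tau_j=2^{-23j},\qquad c_j(u)=h_j(2-u/m_j).$$

For $j<i$, let $\Phi_{ij}$ be the set of functions $\varphi:X_j\to[0,1]$ with Lipschitz constant at most $4^{i-j}/m_j$. Let $\beta_{ij}=\min(1,2^{i-j}/m_j)$, and define
$$Q_{ij}(p_j)=\max_{\varphi\in\Phi_{ij}}\Big\{\langle\varphi,p_j\rangle-\frac{\beta_{ij}}2\|\varphi\|^2\Big\},\qquad T_i(p)=\langle1,p_i\rangle+\sum_{j<i}Q_{ij}(p_j).$$
The function $Q_{ij}$ measures how concentrated $p_j$ is. It is convex and differentiable, its gradient is the maximizing $\varphi$, and
$$0\le Q_{ij}(p_j)\le\frac{\|p_j\|^2}{2\beta_{ij}}\le\tfrac12(1+2^{j-i}m_j)\|p_j\|^2. \tag{8}$$
Finally, set
$$F_0(x)=\max_{0\le p\le1}\ \sum_j\Big\{\langle x_j+c_j,p_j\rangle-\frac{\tau_j}2\|p_j\|^2-3h_j\,(T_j(p)-1)_+\Big\}, \tag{9}$$
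where the constraint holds entrywise.

The maximand is $1/\Lambda$-strongly concave. So $F_0$ is convex and $\Lambda$-smooth, and $\nabla F_0(x)$ is the maximizer $p=p(x)$. The minimum value $0$ is attained at $x=(-c_j)_j$, which lies in the unit ball. Hence (T1) and (5) hold.

The optimality conditions for (9) are
$$p_j(u)=\mathrm{clip}\Big(\frac{x_j(u)+b_j(u)}{\tau_j}\Big),\qquad b_j=c_j-\lambda_j-\sum_{i>j}\lambda_i\varphi_{ij}. \tag{10}$$
Here $\varphi_{ij}=\nabla Q_{ij}(p_j)\in\Phi_{ij}$ and $\lambda_i\in[0,3h_i]$. The multiplier $\lambda_i$ equals $0$ if $T_i<1$ and equals $3h_i$ if $T_i>1$.

The last sum in (10) takes values in $[0,h_j/2]$. Its Lipschitz constant is at most $\sum_{i>j}3h_i4^{i-j}/m_j\le h_j/(2m_j)$. Consequently, for grid points $u<u'$,
$$b_j(u)-b_j(u')\ge\frac{2^{-j}h_j}{2m_j}\ge2^{j-1}\tau_j\ge3\tau_j. \tag{11}$$

**Step 3: One query has bounded total reach.** For any $x$, define
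$$f_j=\max\{u:|x_j(u)|>\tau_j\},\qquad y_j=\max\{u:p_j(u)>0\},$$
with $\max\emptyset=0$. We claim that
$$\sum_j(y_j-f_j)_+\le5. \tag{12}$$

Suppose $y_j>f_j$. Then (10) gives $b_j(y_j)>-\tau_j$. By (10) and (11), $p_j(u)=1$ for all $f_j<u<y_j$. These points form an interval of total weight $l_j=y_j-f_j-2^{-j}$. For the other blocks put $l_j=0$.

Let $i>j$ and $l_j>0$. In the definition of $Q_{ij}$, use the function that equals $1$ on this interval and falls linearly to $0$ over the distance $w=4^{j-i}m_j$. Its squared norm is at most $l_j+2w$. Therefore
$$Q_{ij}(p_j)\ge l_j-\tfrac12\beta_{ij}(l_j+2w)\ge l_j/2-2^{j-i}.$$
The same bound is trivial when $l_j=0$.

Now let $i$ be the largest index with $y_i>f_i$; if there is none, (12) is immediate. Since $-\tau_i<b_i(y_i)\le2h_i-\lambda_i$, we have $\lambda_i<3h_i$, and so $T_i\le1$. It follows that
$$\sum_jl_j\le\langle1,p_i\rangle+2\sum_{j<i}\big(Q_{ij}(p_j)+2^{j-i}\big)\le4 .$$
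Adding $\sum_j2^{-j}\le1$ proves (12).

**Step 4: Unfinished blocks force a large gradient.** We claim that
$$\sum_{i:\,f_i\le m_i/2}\frac1{m_i}\le\|p\|+\|p\|^2. \tag{13}$$

Suppose $f_i\le m_i/2$ and $T_i<1$. Then $\lambda_i=0$ and $b_i\ge h_i/2\ge2\tau_i$. By (10), $p_i=1$ beyond $f_i$. This gives $T_i\ge m_i/2\ge1$, a contradiction. Thus every block counted in (13) has $T_i\ge1$.

Use $\langle1,p_i\rangle\le\sqrt{m_i}\|p_i\|$, the bounds (7) and (8), and $m_i\ge m_j$ for $i>j$. We obtain
$$\sum_i\frac{T_i}{m_i}\le\sum_i\frac{\|p_i\|}{\sqrt{m_i}}+\sum_j\frac{\|p_j\|^2}2\sum_{i>j}\Big(\frac1{m_i}+2^{j-i}\Big)\le\|p\|+\|p\|^2,$$
which proves (13).

**Step 5: The noise.** Let $\xi=(B_j)_j$ consist of independent Bernoulli variables with means $\pi_j=1/(1+\nu_j^2)$. Define
$$q_j(u)=\chi\Big(\max_{u'\ge u}|x_j(u')|/\tau_j\Big)\,p_j(u),\qquad\zeta_0(x;\xi)_j=(B_j/\pi_j-1)\,q_j .$$
The function $q_j$ takes values in $[0,1]$ and is supported in $(f_j,y_j]$. By (12), $\|q\|^2\le5$ for every $x$.

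To check (T2), take $x_j^\circ=-c_j/(1+\bar\mu\tau_j)$ and $p=-\bar\mu x^\circ$. Since $Q_{ij}(p_j)\le\langle1,p_j\rangle$, every $T_i(p)$ is at most $\sum_j2h_jm_j<1$. So $p$ satisfies (10) with zero multipliers, and $\nabla F_1(x^\circ)=0$. Also $\|x^\circ\|\le1$. All entries of $x_j^\circ$ exceed $\tau_j$ in magnitude, so $q(x^\circ)=0$.

**Step 6: The modulus of the noise.** Fix $x,x'$ at distance $r>0$, and let $\Delta$ denote differences between these two points. The square of the left side of (T3) equals $\sum_j\nu_j^2\|\Delta q_j\|^2$.

For an integer $I\ge1$, let $I^+$ be the next element of $\mathcal J$. If there is none, set $I^+=\infty$ and $h_\infty=0$. The blocks up to $I$ have total weight at most $4^I$.

By (10), $p_{\le I}$ maximizes the terms $j\le I$ of (9), with $x_j$ replaced by $x_j-\sum_{i>I}\lambda_i\varphi_{ij}$. The subtracted function takes values in $[0,4h_{I^+}]$. Strong concavity therefore gives
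$$\sum_{j\le I}\tau_j\|\Delta p_j\|^2\le\|\Delta p_{\le I}\|\,\big(r+4\cdot2^Ih_{I^+}\big). \tag{14}$$

For blocks with $\rho_j<r$, (7) gives $\nu_j\le\bar\omega(r)$. Since $q\ge0$ and $\|q\|^2\le5$, these blocks contribute at most $10\bar\omega(r)^2$ in total.

If any blocks remain, let $I$ be the largest index with $\rho_I\ge r$. There are two cases.

- If $I^+\ge2I$, then (14) gives
$$\|\Delta p_{\le I}\|\le2^{23I}r+4\cdot2^{24I-20I^+}\le2^{23I}r+4\cdot2^{-I^+}.$$
- If $I^+<2I$, apply (14) with $2I$ in place of $I$. Since $\|\Delta p_{\le2I}\|\le2^{2I}$ and $r\le2^{-40I}$, we get $\tau_I\|\Delta p_{\le I}\|^2\le5\cdot2^{-36I}$. Hence $\|\Delta p_{\le I}\|\le4\cdot2^{-I^+}$.

In each block $j\le I$, the cutoff factor in $q_j$ changes by at most $2\cdot2^{I/2}r/\tau_I$ at every grid point. In both cases, then,
$$\|\Delta q_{\le I}\|\le2^{26I}r+4\cdot2^{-I^+}.$$
By (7) and the two monotonicity properties of $\bar\omega$,
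$$S\,2^{26I}r\le\bar\omega(\rho_I)\,r/\rho_I\le\bar\omega(r),\qquad S\,2^{-I^+}\le\bar\omega(r).$$
Since $\nu_j\le S$, the blocks up to $I$ contribute at most $25\bar\omega(r)^2$. The total is at most $35\bar\omega(r)^2$, which proves (T3).

**Step 7: Counting samples.** Choose $\vartheta$ so small that unexposed entries in block $j$ have magnitude at most $\tau_j/2$. Let $s_j$ be the largest exposed position in block $j$, initially $0$. At every query, $f_j\le s_j$, and the response beyond $s_j$ equals $B_jp_j/\pi_j$.

Thus $s_j$ increases only if $B_j=1$. The increase is at most the sum of $(y_j-f_j)_+$ over the $K$ queries of the round. These queries are chosen before $B_j$ is drawn. By (12), the potential $Z=\sum_js_j/\pi_j$ has expected increment at most $5K$ per round.

Suppose $Kn\le S^2/1000$. By Markov's inequality, the final potential is at most $S^2/40$ with probability at least $3/4$. A block with $s_j>m_j/2$ contributes at least $S^2/(2m_j)$ to it. On this event, such blocks have $\sum1/m_j\le1/20$.

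By (7) and (13), the output then satisfies $\|p\|+\|p\|^2\ge3/20$, so $\|p\|\ge1/10$. By (5),
$$\|\nabla F_1(\widehat x)\|\ge\tfrac1{10}-\tfrac1{60}\ge3\varepsilon/a .$$
Lemma 3 now contradicts the choice of $n$. Hence $Kn>S^2/1000\ge cD^2/\varepsilon^2$. ∎

### C.3 Proof of Lemma 5

All three templates have $\Lambda=4$, and (T1) holds for large $C_0$.

**Noiseless chains.** Take $\zeta_0=0$ and $a=LR'/(8C_1)$. For a constant $x_0\in(0,1]$, let
$$F_0(x)=\frac12\sum_{k=1}^Ny_k^2,\qquad y_k=(x_{k-1}-x_k-2\vartheta)_+ .$$
Then $\partial_kF_0=y_{k+1}-y_k$, with $y_{N+1}=0$. If all coordinates beyond $s$ have magnitude at most $\vartheta$, the gradient vanishes beyond $s+1$. Coordinates beyond $n$ therefore remain unexposed.

*First bound.* Take $R'=R_\varepsilon$, $N=n+1$ and $x_0=N^{-1/2}$. The constant vector with entries $x_0$ minimizes $F_0$ and has norm one, so (T2) and (5) hold.

For small $\vartheta$, the output has $\sum_ky_k\ge x_0/2$. Since $y_k=-\sum_{l\ge k}\partial_lF_0$, this gives $\|\nabla F_0\|\ge1/(2N^2)$. As $\bar\mu\le\varepsilon/a$, Lemma 3 applies whenever $N^2\le a/(8\varepsilon)$. Hence $n\ge c\sqrt{LR_\varepsilon/\varepsilon}$.

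*Second bound.* Take $R'=R$ and $N=2(n+1)$, so that $\bar\mu=8C_1\mu/L\le1/4$. Define $\alpha>0$ by $2\cosh\alpha-2=\bar\mu$, so that $\alpha\le\sqrt{\bar\mu}$. Put
$$x_k^\circ=A\cosh\big((N+\tfrac12-k)\alpha\big),\qquad0\le k\le N,$$
with $A>0$ chosen so that coordinates $1,\dots,N$ have norm $1/2$. Take $x_0=x_0^\circ\le1$.

When $\vartheta=0$, the decreasing sequence $x^\circ$ solves $\nabla F_1=0$. Consecutive entries differ by a factor of at most $e^\alpha$. Its last $N/2$ coordinates therefore have norm at least $e^{-\alpha N}/3$.

The minimizer depends continuously on $\vartheta$. For small $\vartheta$, condition (T2) holds, and strong convexity gives $\|\nabla F_1(\widehat x)\|\ge\bar\mu e^{-\alpha N}/4$. By Lemma 3, we must have $\mu Re^{-\alpha N}<12\varepsilon$. This is the second bound.

**A noisy geometric chain.** Take $R'=R$ and $a=\mu R$, so that $\bar\mu=1$. Let $N\ge1$ be the largest integer with $\mu R\,8^{-N}\ge6\varepsilon$. Put $r_k=8^{-k}$ for $k\le N$, and set $r_{N+1}=0$ and $x_0=1$. Define
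$$F_0(x)=\sum_{k=1}^NH_k(x_{k-1}-x_k),\qquad H_k(t)=\int_{-\infty}^t\min\big((u-5r_k)_+,\,r_k\big)\,du .$$
With $y_k=H_k'(x_{k-1}-x_k)$ and $y_{N+1}=0$, we again have $\partial_kF_0=y_{k+1}-y_k$. At $x_k^\circ=r_k-r_{k+1}$, every $y_k$ equals $r_k$, so $x^\circ$ minimizes $F_1$.

Let $B_k$ be independent Bernoulli variables with means $\pi_k$, and set
$$\nu_k^2=\bar\omega(r_k)^2-\bar\omega(r_{k+1})^2,\qquad\frac1{\pi_k}=1+\frac{\nu_k^2}{r_k^2},\qquad q_k=\chi\Big(\frac{2|x_k|}{r_k}\Big)y_k,\qquad(\zeta_0)_k=\Big(1-\frac{B_k}{\pi_k}\Big)q_k .$$
Then $q(x^\circ)=0$, so (T2) holds.

For two points at distance $r$, we have $|\Delta q_k|\le r_k$ and $\|\Delta q\|\le6r$. If $r_k>r$, then $\nu_k/r_k\le\bar\omega(r)/r$. Therefore
$$\mathbb E\|\Delta\zeta_0\|^2\le\sum_{k:\,r_k\le r}\nu_k^2+36\,\bar\omega(r)^2\le37\,\bar\omega(r)^2,$$
which gives (T3).

Take $\vartheta\le r_N/4$, and let $s$ be the largest exposed index. In one round, $s$ can increase only to $s+1$, and only if $B_{s+1}=1$. So $\sum_{k\le s}1/\pi_k$ has expected increment at most $1$. Reaching $s=N$ requires this sum to be at least
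$$\sum_k\frac{\nu_k^2}{r_k^2}\ge\frac{63}{64}\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{k=1}^N\frac{\bar\omega(r_k)^2}{r_k^2}.$$

If $n\le\Sigma/8$, coordinate $N$ stays unexposed with probability at least $3/4$. In that event,
$$\|\nabla F_1(\widehat x)\|\ge\|\widehat x-x^\circ\|\ge r_N/2\ge3\varepsilon/a .$$
Lemma 3 therefore gives $n>\Sigma/8$.

Finally, $Rr_N<48R_\varepsilon$, and $\omega(r)/r$ changes by at most a constant factor when $r$ does. Hence $\Sigma\ge c\int_{R_\varepsilon}^R\omega(r)^2(\mu r)^{-2}\,dr/r$, which is the third bound. ∎

## D Proof of Corollary 3

If $\mu=0$, then (2) gives $\varepsilon^2n^*(\varepsilon)\asymp\sigma_*^2+D^2+\varepsilon^{3/2}\sqrt{LR}$. As $\varepsilon\to0$, $D$ increases to $\int_0^R\omega(r)\,dr/r$. This proves (a).

If $\mu>0$, substitute $r=u\varepsilon/\mu$. Since $\omega\le\omega(R)$ on the ranges of integration, dominated convergence gives
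$$D=\int_{\mu/L}^1\omega\Big(\frac{u\varepsilon}\mu\Big)\frac{du}u\ \to\ \omega(0+)\log\frac L\mu,$$
$$\varepsilon^2\int_{R_\varepsilon}^R\frac{\omega(r)^2}{\mu^2r^2}\frac{dr}r=\int_1^{\mu R/\varepsilon}\omega\Big(\frac{u\varepsilon}\mu\Big)^2\frac{du}{u^3}\ \to\ \frac{\omega(0+)^2}2 .$$
Thus $\varepsilon^2\mathcal H\to\omega(0+)^2\big(\log^2(L/\mu)+\tfrac12\big)$, and the first claim of (b) follows from (2).

If $\omega(0+)=0$, Theorems 1 and 2 place both limits of $\varepsilon^2n^*(\varepsilon)$ in $[\sigma_*^2,(1+C\delta)\sigma_*^2]$. Letting $\delta\to0$ completes the proof. ∎
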